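\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\En}{\mathbb E_n}
\newcommand{\Ep}{\mathrm E}
\newcommand{\E}{\mathscr E}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathsf x}
\newcommand{\ct}{c_{\mathrm{test}}}
\newcommand{\ctp}{c'_{\mathrm{test}}}
\newcommand{\ctpp}{c''_{\mathrm{test}}}
\newcommand{\Kt}{K_{\mathrm{test}}}
\newcommand{\dt}{\delta_{\mathrm{test}}}
\newcommand{\pmin}{\varphi_{\min}}
\newcommand{\pmax}{\varphi_{\max}}
\renewcommand{\hat}{\widehat}

\title{A Short Analysis of Testing-Based Forward Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

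\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the finite sample bounds of
\citet{Kozbur2020} for forward regression and for Testing-Based Forward Model
Selection (TBFMS). The bound on the number of selected covariates, originally
derived from Grothendieck's inequality, is obtained by expanding one square and
evaluating one integral. The argument also improves the bound. With $s_0$
relevant covariates, minimal sparse eigenvalue $\varphi$, and continuity
constant $c$ for the tests, $80\varphi^{-4}c^{-3}s_0$ is replaced by
$5\varphi^{-1}c^{-1}s_0$. Four conventions which are tacit in the original
statement are made explicit, and each is shown to be necessary.

\medskip
\noindent\textbf{MSC subject classifications:} 62J05, 62J07.
\textbf{JEL subject classification:} C55.

\noindent\textbf{Keywords:} forward regression, greedy algorithms, sparse
eigenvalues, model selection.
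\end{abstract}

\section{Introduction}

Forward selection builds a linear regression model by adding one covariate at a
time. In \textit{Simple Forward Selection}, the covariate which most reduces the
sample loss is added until no reduction exceeds a threshold. In TBFMS,
hypothesis tests determine both the next covariate and the time to stop. The
main result of \citet{Kozbur2020}, Theorem 4 there, together with its
deterministic precursor, Theorem 1 there, shows that these procedures fit well
and select $O(s_0)$ covariates when the regression function has $s_0$ non-zero
coefficients.\footnote{Statements and numbering are taken from the arXiv
version, 1512.02666.}

The difficult part is the bound on the size of the selected model. It assumes
nothing about the magnitudes of the coefficients, involves no maximal sparse
eigenvalue, and has no logarithmic factor. The existing proof (see also
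\citealp{Kozbur2017}) compares two Gram--Schmidt orthogonalizations and splits
the false selections into two classes. It then factors a matrix of coefficient
ratios through a Gaussian autoregression and applies Grothendieck's inequality.

This paper replaces all of those steps with a direct count. Call the reduction
in loss at a step its \textit{gain}, and consider first Simple Forward Selection
without noise. The first time a gain is at most $a^2$, every covariate has inner
product at most $a$ in absolute value with the residual. Expanding a square
bounds the loss which then remains, and that loss must pay for all later gains.
This gives
\[
\text{sum of all gains not exceeding } a^2
\ \leq\ \sum_{j}\big(2a|\theta_{0j}|-\varphi\theta_{0j}^2\big)_+
\qquad\text{for every } a>0,
\]
where $\theta_0$ is the coefficient vector and $u_+=\max\{u,0\}$. Now integrate
against $2a^{-3}\,da$. Each step contributes $1$ on the left, whatever its gain.
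Each non-zero coefficient contributes $4/\varphi$ on the right, whatever its
magnitude. There are therefore at most $4s_0/\varphi$ steps. Noise adds one term
to the inequality, and the use of tests adds one constant factor.

There are several related analyses of greedy selection. \citet{Tropp2004} and
\citet{Zhang2009} work under irrepresentability conditions, and
\citet{Wang2009} under a lower bound on the non-zero coefficients. Closest to
this paper is \citet{Zhang2011}, who shows that Orthogonal Matching Pursuit
needs only $O(s_0)$ steps under a restricted isometry condition, by an induction
which tracks the magnitudes of the omitted coefficients. \citet{CDD2017} give a
simpler induction. Both arguments use an upper as well as a lower sparse
eigenvalue bound. When only the lower bound is available, this line of work
gives order $s_0\varphi^{-1}\log(1+s_0/\varphi)$ steps; see
\citet{Temlyakov2014} and Remark 1.11 of \citet{DGHKT2021}. That is not enough
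for the theorems considered here. \citet{Somani2018} give upper and lower bounds
for Orthogonal Matching Pursuit which match up to logarithmic factors.

Some ingredients below are borrowed. The expansion in Lemma 1 is the usual
one-step estimate for greedy methods; see \citet{SSZ2010}, \citet{Zhang2011},
and Lemma 2.2 of \citet{CDD2017}, and compare \citet{DasKempe2011}. Treating the
sample and population problems in a common Hilbert space follows
\citet{Kozbur2020}. Integrating a truncated sum against a power of the
truncation level is a classical device, familiar from Hardy's inequality and
Marcinkiewicz interpolation. What appears to be new is to keep the one-step
estimate as a sum over coefficients and integrate it, which makes induction
unnecessary. The proofs in the appendix rely on none of the cited results.

\section{Precursor: Simple Forward Selection}

\subsection{Framework}

The observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$,
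satisfy
\[
y_i=x_i'\theta_0+\eps_i .
\]
Let $S_0$ be the support of $\theta_0$ and let $s_0=|S_0|$. Write $\En$ for the
average over $i$, and put
\[
G=\En[x_ix_i'],\qquad \lambda=\|\En[x_i\eps_i]\|_\infty,\qquad
\ell(\theta)=\En[(y_i-x_i'\theta)^2].
\]
For $S\subseteq\{1,\dots,p\}$, let $\ell(S)$ be the minimum of $\ell(\theta)$
over $\theta$ supported in $S$, and let
$\Delta_j\ell(S)=\ell(S\cup\{j\})-\ell(S)$. The sparse eigenvalues
$\pmin(s)(G)$ and $\pmax(s)(G)$ are the smallest and largest eigenvalues among
principal submatrices of $G$ of order at most $s$. A bound containing the
inverse of a zero eigenvalue is understood to be vacuous.

\begin{algorithm}[\textit{Simple Forward Selection}]
Fix $t\geq0$ and start from $\hat S=\varnothing$. While some $j\notin\hat S$ has
$-\Delta_j\ell(\hat S)>t$, add to $\hat S$ an index maximizing
$-\Delta_j\ell(\hat S)$. Return $\hat S$, its size $\hat s$, and a least squares
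estimate $\hat\theta$ supported in $\hat S$.
\end{algorithm}

\subsection{Formal Analysis}

\begin{theorem}
Suppose that $\En[x_{ij}^2]=1$ for all $j$. Then Algorithm 1 satisfies
\begin{equation}\label{eq:Ffit}
\En[(x_i'\theta_0-x_i'\hat\theta)^2]^{1/2}
\leq \pmin(\hat s+s_0)(G)^{-1/2}
\big[(\hat s+s_0)^{1/2}\lambda+(s_0t)^{1/2}\big].
\end{equation}
Moreover, if $0\leq m\leq|\hat S\setminus S_0|$ is an integer and
$t^{1/2}\geq2\pmin(m+s_0)(G)^{-1/2}\lambda$, then
\begin{equation}\label{eq:Fsize}
m\leq 6\,\pmin(m+s_0)(G)^{-1}s_0 .
\end{equation}
\end{theorem}

This contains Theorem 1 of \citet{Kozbur2020}, since the normalization forces
$\pmin\leq1$. There, the bracket in \eqref{eq:Ffit} is
$(\hat s+s_0)^{1/2}(2\lambda+t^{1/2})$, the threshold must satisfy
$t^{1/2}\geq2\pmin(m+s_0)(G)^{-1}\lambda$, and the conclusion is
$m\leq80\,\pmin(m+s_0)(G)^{-4}s_0$.

\section{Testing-Based Forward Model Selection}

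\subsection{Framework}

The data are now random, with an arbitrary joint distribution. Put
$\E(\theta)=\Ep[\ell(\theta)]$, and define $\E(S)$ and $\Delta_j\E(S)$ from
$\E(\theta)$ as before. For each $j$ and $S$, there is a test
$T_{jS\alpha}\in\{0,1\}$ of the hypothesis $\Delta_j\E(S)=0$, with statistic
$W_{jS}$. The tests reject for large values of the statistic.

\begin{algorithm}[\textit{TBFMS}]
Start from $\hat S=\varnothing$. While some $j\notin\hat S$ has
$T_{j\hat S\alpha}=1$, add to $\hat S$ an index maximizing $W_{j\hat S}$ among
such $j$. Return $\hat S$, its size $\hat s$, and a least squares estimate
$\hat\theta$ supported in $\hat S$.
\end{algorithm}

\subsection{Formal Analysis}

The following are Conditions 2 and 3 of \citet{Kozbur2020}.

\begin{condition}[\textit{Hypothesis Tests}]
For an integer $\Kt>s_0$ and positive constants $\alpha$, $\dt$, $\ct$, $\ctp$,
$\ctpp$, each statement below holds simultaneously for all $j,k$ and all
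$|S|\leq\Kt$, outside an event of probability at most $\dt/3$,
$\alpha+\dt/3$, and $\dt/3$, respectively.
\begin{enumerate}
\item \textit{Power.} If $-\Delta_j\E(S)\geq\ct$, then $T_{jS\alpha}=1$.
\item \textit{Size.} If $T_{jS\alpha}=1$, then $-\Delta_j\E(S)>\ctp$.
\item \textit{Continuity.} If $T_{jS\alpha}=1$ and $W_{jS}\geq W_{kS}$, then
$-\Delta_j\E(S)\geq-\ctpp\Delta_k\E(S)$.
\end{enumerate}
\end{condition}

Abbreviate $\phi=\pmin(\Kt)(\Ep[G])$.

\begin{condition}[\textit{Regularity}]
For all $j$, $\Ep\En[x_{ij}^2]=1$. The disturbances can be written
$\eps_i=\eps_i^{\mathrm o}+\eps_i^{\mathrm a}$, with
$\Ep\En[(\eps_i^{\mathrm o})^2]<\infty$,
$\Ep\En[\eps_i^{\mathrm o}x_{ij}]=0$ for all $j$, and
$\Ep\En[(\eps_i^{\mathrm a})^2]\leq\ctp/(2\phi)$. In addition,
$\big(80\phi^{-4}(\ctpp)^{-3}+1\big)s_0<\Kt$.
\end{condition}

The framework is read with three conventions, on which the original argument
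also relies.
\begin{itemize}
\item[(a)] Rejecting for large values means that, for $j,k\notin S$, if
$T_{jS\alpha}=1$ and $W_{kS}>W_{jS}$, then $T_{kS\alpha}=1$.
\item[(b)] The true model is not empty: $s_0\geq1$.
\item[(c)] The size threshold does not exceed the power threshold:
$\ctp\leq\ct$.
\end{itemize}
Section 4.1 treats tests which violate (a). Section 4.2 shows that the original
statement is false if any one of the conventions is dropped.

\begin{theorem}
Suppose that Conditions 1 and 2 hold. Write
$\hat\varphi_-=\pmin(\hat s+s_0)(G)$ and $\hat\varphi_+=\pmax(\hat s+s_0)(G)$.
With probability at least $1-\alpha-\dt$, Algorithm 2 satisfies
\begin{align}
\E(\hat S)-\E(S_0)&\leq s_0\,\phi^{-1}\ct, \label{eq:Tloss}\\
\hat s&\leq 5\,\phi^{-1}(\ctpp)^{-1}s_0, \label{eq:Tsize}\\
\En[(x_i'\theta_0-x_i'\hat\theta)^2]^{1/2}
&\leq \hat\varphi_-^{-1/2}\hat s^{1/2}\lambda
+2\hat\varphi_+^{1/2}(s_0\ct)^{1/2}\phi^{-1}. \label{eq:Tfit}
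\end{align}
\end{theorem}

These bounds give the three statements of Theorem 4 of \citet{Kozbur2020}. The
first statement is \eqref{eq:Tloss}. The second is
$\hat s\leq(80\phi^{-4}(\ctpp)^{-3}+1)s_0$. It follows from \eqref{eq:Tsize}
because $\phi\leq1$ and, as shown in the proof, either $\hat s=0$ or
$\ctpp\leq1$. The third bounds the prediction error by
\[
c_{\mathrm T}''(\hat s)
=\hat\varphi_+^{1/2}\hat\varphi_-^{-1/2}\hat s^{1/2}\lambda
+3\hat\varphi_+\hat\varphi_-^{-1/2}(\hat s+s_0)^{1/2}\ct^{1/2}\phi^{-1}.
\]
The second term of \eqref{eq:Tfit} never exceeds the second term of
$c_{\mathrm T}''(\hat s)$. The same is true of the first terms under a fourth
convention:
\begin{itemize}
\item[(d)] $\hat\varphi_+\geq1$.
\end{itemize}
This is automatic when the covariates are normalized in sample. In particular,
it holds when they are fixed or conditioned upon, as in the application to
heteroskedastic data in \citet{Kozbur2020}. Without (d), the bound
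$c_{\mathrm T}''(\hat s)$ can fail. Inequality \eqref{eq:Tfit} does not require
(d), and shows that deleting the factor $\hat\varphi_+^{1/2}$ from the first
term of $c_{\mathrm T}''(\hat s)$ repairs it.

\section{Examples and Extensions}

\subsection{Covariate-Specific Critical Values}

Convention (a) may fail when the critical value depends on $j$, as it does for
the heteroskedastic tests in Definition 1 of \citet{Kozbur2020}. In that case,
Theorem 2 holds with $\ctpp$ replaced by
\[
c_*=\min\{\ctpp,\ \ctp/\ct\}
\]
in Condition 2 and in \eqref{eq:Tsize}. Indeed, (a) is used only to compare the
gain of the selected index $j$ with that of another index $k\notin S$. If
$T_{kS\alpha}=1$, then $W_{jS}\geq W_{kS}$ and continuity applies. If
$T_{kS\alpha}=0$, then power and size give
$-\Delta_k\E(S)<\ct<(\ct/\ctp)(-\Delta_j\E(S))$. In both cases
$-\Delta_j\E(S)\geq-c_*\Delta_k\E(S)$, and the rest of the proof is unchanged.
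Convergence rates are thus unaffected when $\ct$ and $\ctp$ have the same order.

\subsection{Necessity of the Conventions}

Each example below satisfies Conditions 1 and 2, violates just one of (a)--(d),
and contradicts one of the original bounds. In all of them,
$W_{jS}=-\Delta_j\E(S)$, $\ctpp=1$, $\Kt=2000$, and $\alpha$ and $\dt$ are
arbitrarily small. Except in the first, $T_{jS\alpha}=1$ exactly when
$W_{jS}\geq\ct$. Except in the last, the data are non-random. The $j$th
covariate is written $\x_j=(x_{1j},\dots,x_{nj})'$, and inner products are
sample averages.

\begin{itemize}
\item[(a)] Let $n=p=2000$, let $\x_1,e_2,\dots,e_p$ be orthonormal, and let
$\x_j=\rho\x_1+(1-\rho^2)^{1/2}e_j$ for $j\geq2$, with $\rho=1/(2p)$. Then
$\phi\geq1/2$ by diagonal dominance. Take $y=\x_1$ and $\eps=0$, so that
$s_0=1$. Let $T_{jS\alpha}=1$ exactly when $j\notin S$ and
$1\notin S\cup\{j\}$. Each such pair has positive gain, because the residual
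$r$ of $y$ on $S$ is non-zero and $\langle r,\x_j\rangle=\rho\|r\|^2$. Hence
Condition 1 holds with $\ct=2$ and $\ctp$ small. Yet $\hat s=1999$, while the
original bound is at most $80\cdot16+1=1281$.

\item[(b)] Let $p=2$ and let $\x_1,\x_2$ be unit vectors with inner product
$3/4$, so that $\phi=1/4$. Take $\theta_0=0$, $y=\eps^{\mathrm a}=\x_1$,
$\ct=1$, and $\ctp=1/2$. Then $\hat s=1$, while the original bound is $0$.

\item[(c)] Let $p=1$, $x_i=1$, $\theta_0=1$, and $\eps_i=\eps_i^{\mathrm a}=-1$.
Take $\ct=0.01$ and $\ctp=2$. All gains vanish and nothing is selected. The
prediction error is $1$, while $c_{\mathrm T}''(0)=0.3$.

\item[(d)] Let $p=1$ and $\theta_0=1$. For every $i$, let $x_i=Z$ and
$\eps_i=\eps_i^{\mathrm o}=\sigma$, where $Z>0$, $\Ep[Z^2]=1$,
$\mathrm P(Z=0.01)=0.99$, and $\sigma$ is an independent fair sign. Take
$\ct=1$ and $\ctp=1/2$. The covariate is selected and the prediction error is
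$1$, while $c_{\mathrm T}''(1)=(1+3\sqrt2)Z<0.06$ with probability $0.99$.
\end{itemize}

\subsection{Orthogonal Matching Pursuit}

The count applies to other selection rules. Weak Orthogonal Matching Pursuit
with parameter $\kappa\in(0,1]$ adds a covariate whose absolute inner product
with the least squares residual $r$ is at least $\kappa$ times the largest one.
Suppose that $\En[x_{ij}^2]=1$ for all $j$ and that $\eps=0$. By
\eqref{eq:gain} below, each gain is at least
$\kappa^2\max_j\langle r,\x_j\rangle^2$. This is positive while $r\neq0$, since
$r$ lies in the span of the covariates. Lemma 2 therefore shows that the
residual vanishes after fewer than $N$ steps whenever
\[
N>4\kappa^{-2}\pmin(N+s_0)(G)^{-1}s_0 .
\]
Neither a maximal sparse eigenvalue nor a logarithm appears.

\section{Conclusion}

The sparsity bounds for Simple Forward Selection and TBFMS follow from a
standard one-step inequality, integrated over the size of the gain. The
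resulting bounds are linear in the inverse minimal sparse eigenvalue and in the
inverse continuity constant of the tests.

\appendix
\section{Proofs}

Regard $\x_1,\dots,\x_p$, $y$, and $\eps$ as elements of a real Hilbert space.
The inner product is either the \textit{sample} one,
$\langle u,v\rangle=\En[u_iv_i]$, or the \textit{population} one,
$\langle u,v\rangle=\Ep\En[u_iv_i]$. Write $X\theta=\sum_j\theta_j\x_j$, so that
$y=X\theta_0+\eps$. Let $P_S$ be the orthogonal projection onto the span of
$\{\x_j:j\in S\}$, and put
\[
r_S=y-P_Sy,\qquad L(S)=\|r_S\|^2,\qquad L(\theta)=\|y-X\theta\|^2 .
\]
Thus $L=\ell$ for the sample inner product and $L=\E$ for the population one.

Sections A.1 and A.2 assume that $\|\x_j\|=1$ for all $j$. Subtracting
$\langle r_S,\x_j\rangle\x_j$ from $r_S$ then shows that
\begin{equation}\label{eq:gain}
L(S)-L(S\cup\{j\})\geq\langle r_S,\x_j\rangle^2 .
\end{equation}

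\subsection{A Basic Inequality}

\begin{lemma}
Let $S$ be a set of indices, let $M=S_0\setminus S$, and let $a\geq0$. Suppose
that $|\langle r_S,\x_j\rangle|\leq a$ for all $j\in M$, and that the Gram
matrix of $\{\x_j:j\in S\cup S_0\}$ has eigenvalues at least $\varphi>0$. Then
every $\theta$ supported in $S_0$ satisfies
\begin{equation}\label{eq:basic}
L(S)-L(\theta)\leq\sum_{j\in M}\big(2a|\theta_j|-\varphi\theta_j^2\big)
\leq s_0a^2/\varphi .
\end{equation}
In addition, with $\theta_{0M}$ denoting $\theta_0$ set to zero outside $M$,
\begin{equation}\label{eq:error}
\varphi^{1/2}\|\theta_{0M}\|_2\leq\|X\theta_0-P_Sy\|
\leq a(s_0/\varphi)^{1/2}+\|P_{S\cup S_0}\eps\| .
\end{equation}
\end{lemma}

\begin{proof}
The vector $h=X\theta-P_Sy$ is a linear combination of the covariates in
$S\cup S_0$, with coefficient $\theta_j$ on $\x_j$ for $j\in M$. Since $r_S$ is
orthogonal to the covariates in $S$,
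\begin{equation}\label{eq:two}
\langle r_S,h\rangle\leq a\sum_{j\in M}|\theta_j|,
\qquad\text{and}\qquad
\|h\|^2\geq\varphi\sum_{j\in M}\theta_j^2
\end{equation}
by the eigenvalue bound. Because $y-X\theta=r_S-h$, expanding the square gives
$L(S)-L(\theta)=2\langle r_S,h\rangle-\|h\|^2$. This proves the first inequality
in \eqref{eq:basic}. The second holds because each summand is at most
$a^2/\varphi$.

Now take $\theta=\theta_0$, so that $h=r_S-\eps$. The first inequality in
\eqref{eq:error} is part of \eqref{eq:two}. The second follows from
\eqref{eq:two} and Cauchy--Schwarz, which give
\[
\|h\|^2=\langle r_S,h\rangle-\langle P_{S\cup S_0}\eps,h\rangle
\leq\big(a(s_0/\varphi)^{1/2}+\|P_{S\cup S_0}\eps\|\big)\|h\|. \qedhere
\]
\end{proof}

\subsection{Main Sparsity Bound}

\begin{lemma}
Let $S^{(0)}\subset\dots\subset S^{(N)}$, $N\geq1$, be sets whose gains
$g_k=L(S^{(k-1)})-L(S^{(k)})$ are positive, and let $g_{\min}=\min_kg_k$.
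Suppose that, for some $c>0$,
\[
g_k\geq c\,\langle r_{S^{(k-1)}},\x_j\rangle^2
\qquad\text{for all $1\leq k\leq N$ and $j\in S_0\setminus S^{(k-1)}$.}
\]
Let $U=S^{(N)}\cup S_0$, and suppose that the Gram matrix of $\{\x_j:j\in U\}$
has eigenvalues at least $\varphi>0$. Then
\[
N\leq\frac{4s_0}{c\,\varphi}+\frac{\|P_U\eps\|^2}{g_{\min}} .
\]
\end{lemma}

\begin{proof}
Put $D=\|P_U\eps\|^2$. Since $S_0\subseteq U$, it holds that
$L(U)=\|\eps-P_U\eps\|^2=L(\theta_0)-D$. The claim is that, for every $a>0$,
\begin{equation}\label{eq:level}
\sum_{k=1}^N g_k\,\mathbf 1\{g_k\leq ca^2\}
\leq D+\sum_{j\in S_0}\big(2a|\theta_{0j}|-\varphi\theta_{0j}^2\big)_+ .
\end{equation}
This is clear if every gain exceeds $ca^2$. Otherwise, let $k$ be the first step
with $g_k\leq ca^2$, and let $S=S^{(k-1)}$. The left side is at most
\[
g_k+\dots+g_N=L(S)-L(S^{(N)})\leq L(S)-L(U)=D+L(S)-L(\theta_0).
\]
Also $\langle r_S,\x_j\rangle^2\leq g_k/c\leq a^2$ for $j\in S_0\setminus S$.
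Hence \eqref{eq:basic} gives \eqref{eq:level}.

Multiply \eqref{eq:level} by $2a^{-3}$ and integrate over
$a\geq(g_{\min}/c)^{1/2}$. Because $\int_u^\infty2a^{-3}\,da=u^{-2}$, each term
on the left contributes $g_k\cdot c/g_k=c$, and $D$ contributes $cD/g_{\min}$. A
coefficient of magnitude $b>0$ contributes at most
\[
\int_{\varphi b/2}^\infty(2ab-\varphi b^2)\,2a^{-3}\,da
=\frac8\varphi-\frac4\varphi=\frac4\varphi .
\]
Therefore $cN\leq cD/g_{\min}+4s_0/\varphi$.
\end{proof}

\subsection{Proof of Theorem 1}

Use the sample inner product. For a set $U$, let $G_U$ be the corresponding
principal submatrix of $G$ and let $v=(\En[x_{ij}\eps_i])_{j\in U}$. With or
without normalization of the covariates,
\begin{equation}\label{eq:noise}
\|P_U\eps\|^2=v'G_U^{-1}v\leq|U|\,\lambda^2\,\pmin(|U|)(G)^{-1}.
\end{equation}
When the algorithm stops, \eqref{eq:gain} gives
$|\langle r_{\hat S},\x_j\rangle|\leq t^{1/2}$ for all $j$. So
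\eqref{eq:Ffit} follows from \eqref{eq:error} and \eqref{eq:noise}.

For \eqref{eq:Fsize}, assume $m\geq1$ and put $\varphi=\pmin(m+s_0)(G)\leq1$.
Follow the algorithm up to the step $N$ at which the $m$th index outside $S_0$
enters. Then $N\geq m$, $|U|=m+s_0$, and $g_{\min}>t$. By \eqref{eq:noise} and
the assumption on $t$, $\|P_U\eps\|^2\leq(m+s_0)t/4$. Each step maximizes the
gain, so by \eqref{eq:gain} Lemma 2 applies with $c=1$. It gives
\[
m\leq\frac{4s_0}{\varphi}+\frac{m+s_0}{4},
\qquad\text{and hence}\qquad
m\leq\frac{16s_0}{3\varphi}+\frac{s_0}{3}\leq\frac{6s_0}{\varphi}.
\]
This proves Theorem 1. \qed

\subsection{Proof of Theorem 2}

Work on the event on which all three statements in Condition 1 hold. It has
probability at least $1-\alpha-\dt$. Fix the sequence of sets selected at one
outcome in this event, and apply the lemmas to these fixed sets with the
population inner product. Since $\eps^{\mathrm o}$ is orthogonal to every
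covariate, every set $U$ satisfies
\begin{equation}\label{eq:approx}
\|P_U\eps\|^2=\|P_U\eps^{\mathrm a}\|^2\leq\ctp/(2\phi).
\end{equation}

\textit{Sparsity.} Suppose that $\hat s\geq1$, and put
$N=\min\{\hat s,\Kt-s_0\}\geq1$. By the size property, each of the first $N$
gains exceeds $\ctp$. Continuity at the first step, with $k=j$, then shows that
$\ctpp\leq1$. By (a), the selected index has the largest statistic among all
unselected indices. Continuity and \eqref{eq:gain} thus verify the hypothesis of
Lemma 2 with $c=\ctpp$. As $|U|\leq N+s_0\leq\Kt$, the lemma applies with
$\varphi=\phi\leq1$. Using \eqref{eq:approx}, (b), and Condition 2 in turn,
\[
N\leq\frac{4s_0}{\ctpp\phi}+\frac1{2\phi}
\leq\frac{5s_0}{\ctpp\phi}<\Kt-s_0 .
\]
Hence $N=\hat s$. This proves \eqref{eq:Tsize} and shows that $\hat s+s_0<\Kt$.
Both conclusions are immediate if $\hat s=0$.

\textit{Expected loss.} When the algorithm stops, no test for $j\notin\hat S$
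rejects. By power and \eqref{eq:gain}, Lemma 1 applies to $S=\hat S$ with
$a=\ct^{1/2}$ and $\varphi=\phi$. Taking $\theta$ in \eqref{eq:basic} to attain
$\E(S_0)$ gives \eqref{eq:Tloss}.

\textit{Prediction error.} Let $M=S_0\setminus\hat S$. By \eqref{eq:error},
\eqref{eq:approx}, (b), and (c),
\[
\|\theta_{0M}\|_2\leq\phi^{-1}\big[(s_0\ct)^{1/2}+(\ctp/2)^{1/2}\big]
\leq2\phi^{-1}(s_0\ct)^{1/2}.
\]
Now pass to the sample inner product and its projections, for which
\[
X\hat\theta-X\theta_0=P_{\hat S}\eps-(I-P_{\hat S})X\theta_{0M}.
\]
By \eqref{eq:noise}, the first term has norm at most
$\hat\varphi_-^{-1/2}\hat s^{1/2}\lambda$. The second has norm at most
$\|X\theta_{0M}\|\leq\hat\varphi_+^{1/2}\|\theta_{0M}\|_2$. The triangle
inequality gives \eqref{eq:Tfit}. \qed

\end{document}
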